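\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{Proj}
\newenvironment{proofof}[1]
  {\par\noindent\emph{Proof of #1.}\ \ignorespaces}
  {\hfill$\square$\par\medskip}

\begin{document}
\title{A Short Proof that Root Cuts Close the Gap in Bilevel 0-1 Shortest-Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof that Root Cuts Close the Gap}
\institute{}
\maketitle

\begin{abstract}
We consider bilevel programs whose binary leader controls the arc costs of a shortest-path follower.
Pacheco, Carvalho, and Yu proved that \emph{root cuts} close the gap of the continuous strong-duality relaxation: every leader--follower pair that survives them lies in the convex hull of the bilevel-feasible pairs.
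We give a simpler proof of this theorem.
Given an inequality that holds for all bilevel-feasible pairs, we add a small multiple of its slack to the follower's cost.
The result is a root cut, and combining it with the follower's optimality constraint returns the given inequality.
The argument needs no concave envelope and constructs no convex decomposition.
It also shows that, for a fixed objective, one cut per follower path is enough.
\end{abstract}

\section{Introduction}

In a bilevel program, a \emph{leader} chooses first, knowing that a \emph{follower} will reply optimally.
We study the optimistic problem
\begin{equation}\label{eq:bilevel}
\begin{aligned}
    \min_{\bm x,\bm y}\quad & \bm c^\top(\bm x,\bm y)\\
    \text{s.t.}\quad & \bm x\in\X,\qquad
      \bm y\in\arg\min_{\bm y'\in\Y}\bm q(\bm x)^\top\bm y',
\end{aligned}
\end{equation}
where $\X\subseteq\{0,1\}^n$ is nonempty, $\Y$ is the set of paths between two terminals of a network, and the arc costs $\bm q(\bm x)$ are affine in $\bm x$.
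Followers of this kind are familiar from toll setting~\cite{LMS}.

Problem~\eqref{eq:bilevel} becomes a single-level program once the follower's optimality is certified by node potentials, but the continuous relaxation of that program can have a gap.
Pacheco et al.~\cite[Theorem~1]{PCY} show that the gap disappears after adding all \emph{root cuts}, which bound the potential of the root node by an affine function of~$\bm x$.
Their proof, the only one we know of, has three steps.
It first identifies the effect of all root cuts with the concave envelope of the follower's value function.
It then represents this envelope as an attained maximum over convex combinations of leader decisions.
Finally, it multiplies maximizing weights by the weights of a path decomposition and shows that the product is supported on bilevel-feasible pairs.
We replace these three steps by writing down one root cut and evaluating it at the given point.

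The two ideas behind this cut are classical.
The first is exact penalization of the follower's optimality gap, used by White and Anandalingam~\cite{WA} for linear bilevel programs and by Ye and Zhu~\cite{YZ} in the form of partial calmness.
We need only its elementary version for finite sets, which we prove directly.
The second is \emph{tilting}, in which a valid inequality is modified by a multiple of another inequality; see Espinoza et al.~\cite{EFG}.
Both ideas have already produced cuts for the follower's value function.
Zhou et al.~\cite{ZJS} penalize the distance between binary leader decisions, and V\'asquez et al.~\cite{VLH} tilt cuts one leader coordinate at a time.
In contrast, we tilt along the leader's objective.
Our observation is that the exact-penalty inequality, with the follower's variables held fixed, is itself a root cut.

\paragraph{Contributions and organization.}
Section~\ref{sec:setting} fixes the notation.
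The results are stated in Section~\ref{sec:valid} and proved in Appendix~\ref{appx:proofs}, without using any result of~\cite{PCY}.
\begin{enumerate}[label=(\roman*)]
    \item We turn every valid inequality for the bilevel-feasible pairs into explicit root cuts (Section~\ref{sec:tilting}).
    \item We deduce the full theorem of Pacheco et al.\ by a single substitution, which also shows that $|\Y|$ cuts suffice for a fixed objective (Section~\ref{sec:gap}).
\end{enumerate}

\section{Problem Setting}\label{sec:setting}

We recall the model of~\cite{PCY}, starting with the network and then turning to the single-level program.

\subsection{Network and bilevel-feasible pairs}

The follower travels from a root $r$ to a destination $t\ne r$ in a finite acyclic digraph $(\mathcal V,\mathcal A)$, possibly with parallel arcs, in which every node and arc lies on an $r$--$t$ path.
Arc $a$ goes from $u(a)$ to $v(a)$ and costs $q_a(\bm x)$, where $\bm q(\bm x)=Q\bm x+\bm q_0$ has real coefficients.
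We identify $r$--$t$ paths with their incidence vectors, so that $\Y\subseteq\{0,1\}^{\mathcal A}$.
The follower's value function and the set of \emph{bilevel-feasible pairs} are
\[
    \phi(\bm x)=\min_{\bm y\in\Y}\bm q(\bm x)^\top\bm y,
    \qquad
    \F=\{(\bm x,\bm y)\in\X\times\Y:\bm q(\bm x)^\top\bm y=\phi(\bm x)\}.
\]
Thus \eqref{eq:bilevel} minimizes $\bm c^\top(\bm x,\bm y)$ over the finite nonempty set $\F$.

\subsection{Strong-duality reformulation}

Introduce node potentials $\bm\theta\in\R^{\mathcal V}$ and let
\begin{align*}
    \mathcal P&=\{(\bm x,\bm\theta):\bm x\in\conv(\X),\ \theta_t=0,\
        \theta_{u(a)}-\theta_{v(a)}\le q_a(\bm x)\ \ \forall a\in\mathcal A\},\\
    \Omega&=\{(\bm x,\bm\theta,\bm y):(\bm x,\bm\theta)\in\mathcal P,\
        \bm x\in\X,\ \bm y\in\Y,\ \bm q(\bm x)^\top\bm y\le\theta_r\}.
\end{align*}
The last inequality is the \emph{optimality constraint}.
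The single-level reformulation minimizes $\bm c^\top(\bm x,\bm y)$ over $\Omega$, and its exactness is standard:
\begin{equation}\label{eq:exact}
    \theta_r=\phi(\bm x)\ \text{ on }\Omega,
    \qquad\text{and}\qquad
    \proj_{(\bm x,\bm y)}\Omega=\F.
\end{equation}
Indeed, adding the arc inequalities along a shortest path gives $\theta_r\le\phi(\bm x)$, so $\phi(\bm x)\le\bm q(\bm x)^\top\bm y\le\theta_r\le\phi(\bm x)$ on $\Omega$.
Conversely, a pair in $\F$ extends to a point of $\Omega$ by taking each $\theta_u$ to be the distance from $u$ to $t$.

\section{Valid Inequalities}\label{sec:valid}

Following~\cite{PCY}, a \emph{root cut} is an inequality $\theta_r\le\ell(\bm x)$ in which $\ell$ is affine and $\ell\ge\phi$ on $\X$.
The \emph{root closure} $\mathcal R_r$ consists of the points of $\mathcal P$ that satisfy every root cut, and the relaxation of interest is
\[
    \mathcal E_r=\{(\bm x,\bm\theta,\bm y):(\bm x,\bm\theta)\in\mathcal R_r,\
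        \bm y\in\conv(\Y),\ \bm q(\bm x)^\top\bm y\le\theta_r\}.
\]
By \eqref{eq:exact}, we have $\Omega\subseteq\mathcal E_r$.\footnote{In~\cite{PCY}, the closure is also written as $\{(\bm x,\bm\theta)\in\mathcal P:\theta_r\le\hat\phi(\bm x)\}$, with $\hat\phi$ the least concave function on $\conv(\X)$ that dominates $\phi$ on $\X$. Our proof applies verbatim if this is taken as the definition. The inclusion $\Omega\subseteq\mathcal E_r$ holds because $\phi\le\hat\phi$ on $\X$, and every root cut is satisfied because $\ell$ is concave, so that $\hat\phi\le\ell$.}
Section~\ref{sec:tilting} constructs the cuts we need, and Section~\ref{sec:gap} uses them to close the gap.

\subsection{Tilted path inequalities}\label{sec:tilting}

Every path $\bar{\bm y}$ gives the trivial root cut $\theta_r\le\bm q(\bm x)^\top\bar{\bm y}$.
Its right-hand side strictly exceeds $\phi(\bm x)$ at each $\bm x\in\X$ with $(\bm x,\bar{\bm y})\notin\F$.
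There is therefore room to add a small multiple of any affine function that is nonnegative on $\F$.

\begin{lemma}\label{lem:tilt}
    Let $\bm c$ be any vector and $z$ any scalar with $\bm c^\top(\bm x,\bm y)\ge z$ on $\F$.
    There is an $\varepsilon>0$ such that, for every $\bar{\bm y}\in\conv(\Y)$,
    \begin{equation}\label{eq:cut}
        \theta_r\le\bm q(\bm x)^\top\bar{\bm y}
            +\varepsilon\bigl(\bm c^\top(\bm x,\bar{\bm y})-z\bigr)
    \end{equation}
    is a root cut.
\end{lemma}

The following instance, taken from~\cite[Example~1]{PCY}, shows how these cuts act.

\begin{example}
    Take $\X=\{0,1\}$ and two parallel arcs of costs $1-2x$ and $0$, carrying flows $y_1$ and $1-y_1$.
    The bilevel-feasible values of $(x,y_1)$ are $(0,0)$ and $(1,1)$, so $x-y_1\ge0$ on $\F$.
    Without root cuts, the relaxation contains $(x,\theta_r,y_1)=(1/2,0,1)$, which violates this inequality.
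    With $\varepsilon=1$, the cuts \eqref{eq:cut} for the two paths are $\theta_r\le-x$ and $\theta_r\le x$.
    Averaging them with weights $y_1$ and $1-y_1$ and using the optimality constraint gives
    \[
        y_1-2xy_1\le\theta_r\le x-2xy_1.
    \]
    The bilinear terms cancel, leaving $x-y_1\ge0$.
\end{example}

\subsection{Root cuts and optimality gap}\label{sec:gap}

The same cancellation occurs in general.
At a point of $\mathcal E_r$ with follower component $\bar{\bm y}$, the first term on the right of \eqref{eq:cut} is at most $\theta_r$, so the second term is nonnegative.
Hence $\mathcal E_r$ inherits every linear inequality that holds on $\F$.

\begin{theorem}[Pacheco, Carvalho, and Yu]\label{thm:main}
    We have $\proj_{(\bm x,\bm y)}\mathcal E_r\subseteq\conv(\F)$ and, for every vector $\bm c$,
    \[
        \min_{(\bm x,\bm\theta,\bm y)\in\mathcal E_r}\bm c^\top(\bm x,\bm y)
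        =\min_{(\bm x,\bm\theta,\bm y)\in\Omega}\bm c^\top(\bm x,\bm y).
    \]
\end{theorem}

Our proof of the equality uses no separation or duality theorem.
The inclusion then needs one textbook fact: the convex hull of a finite set is the intersection of the closed half-spaces containing that set~\cite[Chapter~7]{Sch}.

The argument of~\cite{PCY} exhibits the weights of a convex combination, which ours does not.
Ours instead exhibits the cuts that close the gap, and their number does not depend on $\X$.

\begin{corollary}\label{cor:paths}
    Fix $\bm c$, let $z$ be the optimal value of \eqref{eq:bilevel}, and take $\varepsilon$ from Lemma~\ref{lem:tilt}.
    The minimum of $\bm c^\top(\bm x,\bm y)$ over $\mathcal E_r$ remains $z$ if the only root cuts imposed are the $|\Y|$ inequalities \eqref{eq:cut} with $\bar{\bm y}\in\Y$.
\end{corollary}

These cuts contain the optimal value, so they give no method for computing it.
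In particular, they are consistent with the NP-hardness of root-cut separation on two parallel arcs~\cite[Proposition~5]{PCY}.

\section{Conclusions}

We reproved that root cuts close the gap of the bilevel 0--1 shortest-path problem by reading an exact-penalty inequality as a root cut.
The network enters only through the exactness of the single-level reformulation.
Beyond that, the proof uses the finiteness of $\X\times\Y$ and the fact that the follower's cost is affine in each player's variables separately.
As in~\cite{PCY}, the bilinear optimality constraint is kept, and no claim is made about its McCormick relaxation.

\begin{thebibliography}{8}

\bibitem{EFG}
Espinoza, D., Fukasawa, R., Goycoolea, M.: Lifting, tilting and fractional programming revisited. Operations Research Letters \textbf{38}, 559--563 (2010)

\bibitem{LMS}
Labb\'e, M., Marcotte, P., Savard, G.: A bilevel model of taxation and its application to optimal highway pricing. Management Science \textbf{44}(12), 1608--1622 (1998)

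\bibitem{PCY}
Pacheco, B.M., Carvalho, M., Yu, K.: Valid inequalities for bilevel 0-1 shortest-path problems. arXiv:2611.18537 (2026)

\bibitem{Sch}
Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)

\bibitem{VLH}
V\'asquez, S., Lozano, L., van Hoeve, W.J.: Network flow-based cuts for binary bilevel programs. arXiv:2610.39261 (2026)

\bibitem{WA}
White, D.J., Anandalingam, G.: A penalty function approach for solving bi-level linear programs. Journal of Global Optimization \textbf{3}(4), 397--419 (1993)

\bibitem{YZ}
Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization \textbf{33}(1), 9--27 (1995)

\bibitem{ZJS}
Zhou, B., Jiang, R., Shen, S.: Bilevel mixed-integer linear programs with binary tender. arXiv:2509.02370 (2025)

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{appx:proofs}

\subsection{Validity of the tilted inequalities}

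\begin{proofof}{Lemma~\ref{lem:tilt}}
    For $(\bm x,\bm y)\in\X\times\Y$, consider the inequality
    \begin{equation}\label{eq:penalty}
        \phi(\bm x)\le\bm q(\bm x)^\top\bm y
            +\varepsilon\bigl(\bm c^\top(\bm x,\bm y)-z\bigr).
    \end{equation}
    If $(\bm x,\bm y)\in\F$, it holds for all $\varepsilon\ge0$; otherwise, it is strict at $\varepsilon=0$.
    As there are finitely many pairs, one small $\varepsilon>0$ works for all of them.
    For fixed $\bm x\in\X$, the inequality is affine in $\bm y$, so it extends to every $\bar{\bm y}\in\conv(\Y)$.
    Thus the right-hand side of \eqref{eq:cut}, which is affine in $\bm x$, dominates $\phi$ on $\X$.
\end{proofof}

\subsection{Closing the optimality gap}

\begin{proofof}{Theorem~\ref{thm:main}}
    Fix $\bm c$ and let $z=\min_{\F}\bm c^\top(\bm x,\bm y)$.
    At any $(\bar{\bm x},\bar{\bm\theta},\bar{\bm y})\in\mathcal E_r$, the optimality constraint and the root cut \eqref{eq:cut} give
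    \begin{equation}\label{eq:chain}
        \bm q(\bar{\bm x})^\top\bar{\bm y}\le\bar\theta_r
        \le\bm q(\bar{\bm x})^\top\bar{\bm y}
            +\varepsilon\bigl(\bm c^\top(\bar{\bm x},\bar{\bm y})-z\bigr),
    \end{equation}
    so $\bm c^\top(\bar{\bm x},\bar{\bm y})\ge z$.
    By \eqref{eq:exact}, the value $z$ is attained on $\Omega\subseteq\mathcal E_r$, so both minima equal $z$.
    Since $\bm c$ was arbitrary, $(\bar{\bm x},\bar{\bm y})$ lies in every closed half-space containing $\F$, and hence in $\conv(\F)$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:paths}}
    The cut \eqref{eq:cut} for any $\bar{\bm y}\in\conv(\Y)$ is a convex combination of the retained cuts.
    Therefore \eqref{eq:chain} still holds on the enlarged relaxation, which also contains $\Omega$.
\end{proofof}

\end{document}
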